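# Pruning Toward Exactness: How Far Edge Removal Can Correct Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing edges from a graphical model has been observed to move the marginals of belief propagation closer to those of the original model. We ask whether it can make them exact. For every attractive Ising model with nonnegative fields, on any graph and at any temperature, we show that one can remove edges, and weaken at most as many others as there are nodes, so that no marginal gets worse and every remaining edge has an endpoint with an exact marginal. The proof rests on a new correlation inequality: at the exact marginals, every partial derivative of the Bethe free energy is nonpositive. On dense regular graphs, removing whole edges drives the average error to zero, although the full graph and all spanning trees can fail. On unbalanced complete bipartite graphs this can be impossible.

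## 1 INTRODUCTION

Belief propagation (BP) errs on graphs with loops because evidence returns to its source and is counted again. Removing an edge causes a different error, since it discards evidence. Leisenberger et al. (2022) found experimentally that the second error can offset the first. BP on a well-chosen subgraph often beats BP on the full graph, especially if the graph is dense. Their theorems concern the Bethe free energy and the partition function, and they give no guarantee for the marginals.

For a single marginal, the cancellation is easy to believe. If the full graph overestimates it and the empty graph underestimates it, some intermediate model gets it right. Different nodes need different corrections, however, and each edge acts on both endpoints and on everything beyond them. This raises three questions: (i) Can the two errors cancel exactly throughout the graph, without harming any node? (ii) Can removing whole edges eliminate the error in dense graphs? (iii) What can prevent this?

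We answer them for unidirectional models, the class for which Leisenberger et al. proved that edge removal always damages the estimated partition function. Exact cancellation is always possible outside an independent set of the remaining graph. In dense graphs the average error can be bounded by the spread of the weighted degrees, so it vanishes in the regular case. Unequal degrees can be a real obstruction.

Sec. 2 gives the background. Sec. 3 states the auxiliary and main results, Sec. 4 works out a family of examples, and Sec. 5 concludes. Appendix A contains the proofs, and Appendix B states the results that we import.

## 2 BACKGROUND

### 2.1 PROBABILISTIC GRAPHICAL MODELS

Consider a graph with nodes $1,\dots,N$, edge set $\mathbf E$, neighborhoods $\mathcal N(i)$ and degrees $d_i$. The Ising model on $\{\pm1\}^N$ is

$$P(x)=\frac1{\mathcal Z}\exp\Big(\sum_{(i,j)\in\mathbf E}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$

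**All models in this paper are unidirectional:** $J_{ij}\ge0$ and $\theta_i\ge0$. We describe the exact marginals by $m_i=\mathbb E[X_i]$ and put $h_i=\operatorname{artanh}m_i$. The largest coupling is $J_{\max}$, and the weighted degree of $i$ is $\beta_i=\sum_jJ_{ij}$. Inequalities between vectors hold coordinatewise.

### 2.2 BELIEF PROPAGATION

Let $f_J(t)=\operatorname{artanh}(\tanh J\tanh t)$. With messages proportional to $e^{u_{j\to i}x_i}$, the BP update is

$$T(u)_{j\to i}=f_{J_{ij}}\Big(\theta_j+\sum_{l\in\mathcal N(j)\setminus i}u_{l\to j}\Big).$$

Started from $u_{j\to i}=J_{ij}$, the iteration decreases to the largest fixed point $\bar u$. The *BP estimate* $b=b(J)$ is

$$b_i=\tanh\Big(\theta_i+\sum_{j\in\mathcal N(i)}\bar u_{j\to i}\Big).$$

### 2.3 BETHE APPROXIMATION

We parameterize the Bethe box by means $y\in(-1,1)^N$. A spin with mean $t$ has entropy $\log2-\Lambda(t)$, where

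$$\Lambda(t)=\int_0^t\operatorname{artanh}=\sum_{n\ge1}\frac{t^{2n}}{2n(2n-1)}.$$

Up to a common additive constant, the Bethe and mean-field free energies are

$$\mathcal F_B(y)=\sum_i\big(\Lambda(y_i)-\theta_iy_i\big)+\sum_{(i,j)\in\mathbf E}\Delta\mathcal F_B^{(i,j)}(y_i,y_j),$$

$$\mathcal F_M(y)=\sum_i\big(\Lambda(y_i)-\theta_iy_i\big)-\sum_{(i,j)\in\mathbf E}J_{ij}y_iy_j .$$

Here $\Delta\mathcal F_B^{(i,j)}$ is the Bethe free energy difference of Leisenberger et al. It is the minimum of $I(X_i;X_j)-J_{ij}\mathbb E[X_iX_j]$ over pair distributions with means $y_i,y_j$. The minimizer is the unique such distribution that is proportional to $\exp(tx_i+t'x_j+J_{ij}x_ix_j)$ for some $t,t'$ (Welling and Teh, 2001). The estimate $b$ is a global minimizer of $\mathcal F_B$ (Koehler, 2019).

### 2.4 RELATED WORK

The closest work is Leisenberger et al. (2022). Earlier, Choi and Darwiche (2006) characterized BP itself as edge deletion with compensating potentials. If all potentials may be refitted, the exact marginals can be made a stationary point of $\mathcal F_B$, but that point may be unstable (Pitkow et al., 2011). We leave the fields unchanged, never increase a coupling, and use the global minimum.

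The mean-field magnetization of a ferromagnet is a classical upper bound on the true one (Thompson, 1971; Pearce, 1981; Tasaki and Hara, 1984). Bounds of Bethe type go back to Fisher (1967). Saade et al. (2016) bound zero-field correlations by the inverse Bethe Hessian at high temperature. Watanabe (2026, Theorem D) shows that magnetizations cannot decrease on passing to a graph cover.

The inequality $m\le b(J)$ follows from the last result, or from the tree of Weitz (2006), and we do not claim it. It is also insufficient here, because it says nothing once edges are removed. We need an inequality that involves only the edges at one node.

Our monotonicity and concavity arguments for BP follow Dembo and Montanari (2010) and Koehler (2019). For dense graphs we use the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012), as applied to free energies by Jain et al. (2019).

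## 3 THEORETICAL ANALYSIS

### 3.1 PROBLEM SPECIFICATION

A *weakening* of a model has the same fields and couplings $0\le J'\le J$. It is a *pruning* if $J'_{ij}\in\{0,J_{ij}\}$ for every edge. An edge *remains* if $J'_{ij}>0$, and the remaining graph may be disconnected.

We compare $b(J')$ with the exact marginals $m$ of the **original** model in the norm

$$\|y\|=\frac1N\sum_i|y_i|.$$

Thus $\|b(J')-m\|$ is the $l^1$-error of the marginals per node.

Leisenberger et al. remove edges in one global order, weakest first. We let each node stop separately, as in local graph sparsification (Satuluri et al., 2011). Each node ranks its edges, for example from strongest to weakest, and has a *budget* $k_i\in[0,d_i]$. It requests its first $\lfloor k_i\rfloor$ edges in full and the fraction $k_i-\lfloor k_i\rfloor$ of the next one. Each coupling is multiplied by the larger of the two requests for it.

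We denote the resulting weakening by $J^k$. All but at most $N$ of its edges are either intact or removed.

### 3.2 THE BETHE GRADIENT AND THE DENSE LIMIT

We first identify the derivative of the Bethe free energy difference with a message.

**Lemma 1.** *For $J\ge0$ and $g,g'\in\mathbb R$, the equations $u=f_J(g'-u')$ and $u'=f_J(g-u)$ have a unique solution. Write $u=U_J(g,g')$. Then*

$$\frac{\sinh(g-2u)}{\cosh g}=\tanh g\,\cosh2J-\tanh g'\,\sinh2J, \tag{1}$$

*so $U_J$ is nondecreasing in $g'$. With $g_i=\operatorname{artanh}y_i$,*

$$\frac{\partial\mathcal F_B}{\partial y_i}(y)=g_i-\theta_i-\sum_{j\in\mathcal N(i)}U_{J_{ij}}(g_i,g_j). \tag{2}$$

**Lemma 2.** *(a) The estimate $b(J)$ is continuous and nondecreasing in $J\ge0$.*

*(b) If $\nabla\mathcal F_B(y)\le0$, then $y\le b(J)$.*

The next lemma is the core of the argument. A random set $\omega$ is *associated* if any two increasing functions of $\omega$ have nonnegative covariance.

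**Lemma 3.** *Let $(V_j)_{j\in K}$ be finitely many decreasing functions of an associated random set, with values in $(0,1]$. Put $V_S=\prod_{j\in S}V_j$ and $R=\mathbb EV_K$. Let $v_S$ be the positive solution of*

$$v_S-R/v_S=\mathbb EV_S-\mathbb EV_{K\setminus S}. \tag{3}$$

*Then $v_S\ge\mathbb EV_S$, and $v_Sv_{S'}\le v_{S\cup S'}$ for disjoint $S,S'$. In particular, $\prod_jv_{\{j\}}\le R$.*

This strengthens the usual consequence of association, $\prod_j\mathbb EV_j\le R$.

Two further lemmas are needed for dense graphs. The first uses convexity in the squared variables, a device familiar from Benguria et al. (1981). Koehler (2019) has a related fourth-power estimate.

**Lemma 4.** *(a) $\mathcal F_M$ has a unique minimizer $a$ on $[0,1]^N$, and*

$$\mathcal F_M(y)-\mathcal F_M(a)\ge\tfrac N{12}\|y-a\|^4\qquad\text{for }y\in[0,1]^N. \tag{4}$$

*The vector $a$ also minimizes $\mathcal F_M$ on $[-1,1]^N$, is a stationary point, and is nondecreasing in $J$. Any stationary point in $(0,1)^N$ equals $a$.*

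*(b) We have $\mathcal F_B\le\mathcal F_M$. Wherever the Hessian of $\mathcal F_B$ is positive semidefinite, also $\mathcal F_M\le\mathcal F_B+NJ_{\max}$. Consequently,*

$$\mathcal F_M(b)\le\mathcal F_M(a)+NJ_{\max},\qquad\|b-a\|\le(12J_{\max})^{1/4}. \tag{5}$$

We call $a$ the *mean-field minimizer*. Let $\psi(t)=\operatorname{artanh}(t)/t$, with $\psi(0)=1$. For $\kappa\in[0,1]$ and $t\in[0,1)$, let $r_\kappa(t)$ be the unique $r\in[0,1]$ with

$$r^2\psi(rt)=\kappa\,\psi(t). \tag{6}$$

It is jointly continuous in $(\kappa,t)$. For $1\le\beta_-\le\beta_+$, put

$$\mu_\pm=\psi^{-1}(\beta_\pm),\qquad\rho=\frac{\sqrt{\beta_+}-\sqrt{\beta_-}}{\sqrt{\beta_+}+\sqrt{\beta_-}}.$$

**Lemma 5.** *(a) For $0<r<1$, the ratio $\psi(rt)/\psi(t)$ is strictly decreasing in $t\in[0,1)$.*

*(b) Let a model without fields have mean-field minimizer $a$. For every $\kappa\in[0,1]$, some weakening has mean-field minimizer $(r_\kappa(a_i)a_i)_i$.*

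*(c) For every $s\in[0,1]$ there is a $\kappa$ with $|r_\kappa(t)-s|\le\rho s$ for all $t\in[\mu_-,\mu_+]$.*

### 3.3 MAIN RESULTS

Our first result says that the Bethe equations err in the same direction at every node.

**Theorem 1.** *In every unidirectional model, $\nabla\mathcal F_B(m)\le0$. Equivalently, for every node $i$,*

$$h_i\le\theta_i+\sum_{j\in\mathcal N(i)}U_{J_{ij}}(h_i,h_j). \tag{7}$$

Equality holds on trees. The theorem sharpens two bounds from Sec. 2.4.

- Griffiths' inequalities give $m_i\ge m_j\tanh J_{ij}$, so $U_{J_{ij}}(h_j,h_i)\ge0$ by (1). Hence $U_{J_{ij}}(h_i,h_j)\le f_{J_{ij}}(h_j)\le J_{ij}m_j$. Thus (7) implies the mean-field inequality $m_i\le\tanh(\theta_i+\sum_jJ_{ij}m_j)$.
- Let $H$ be the Hessian of $\mathcal F_B$ at $0$, and let $\chi$ be the zero-field correlation matrix. Expanding (7) to first order in $\theta$ gives $H\chi\le\mathrm{Id}$ entrywise, at every temperature. In the regime of Saade et al., $H^{-1}$ has nonnegative entries, and their bound $\chi\le H^{-1}$ follows.

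Because (7) is local, it applies to any node that keeps its edges, whatever is removed elsewhere. This lets us answer question (i).

**Theorem 2.** *For every unidirectional model and every choice of rankings, there are budgets $k$ such that:*

*(a) No marginal gets worse: $m\le b(J^k)\le b(J)$.*

*(b) We have $b_i(J^k)=m_i$ whenever $k_i>0$ or $i$ has no remaining edge.*

*In particular, every remaining edge has an endpoint at which BP is exact.*

A node can therefore be inexact only if it requests nothing, and all of its remaining edges are requested by exact neighbors. When the couplings are weak, the fractional edges can be avoided at small cost.

**Corollary 1.** *Rounding these budgets up gives a pruning $J'$ with*

$$m\le b(J')\le b(J),\qquad\|b(J')-b(J^k)\|\le5J_{\max}^{1/4}.$$

We turn to question (ii). By *dense* we mean that the couplings tend to zero while the weighted degrees stay bounded. An example is a $d$-regular graph with couplings $\beta/d$ and $d\to\infty$, for any number of nodes.

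**Theorem 3.** *Fix $1\le\beta_-\le\beta_+$. Consider any sequence of unidirectional models with $J_{\max}\to0$ and $\beta_-\le\max(1,\beta_i)\le\beta_+$ for all $i$. Then*

$$\min_{\text{prunings }J'}\|b(J')-m\|\le\frac{\sqrt{\beta_+}-\sqrt{\beta_-}}{\sqrt{\beta_+}+\sqrt{\beta_-}}\,\|m\|+o(1).$$

*In particular, if the weighted degrees converge uniformly to a common value, the best pruning has vanishing error.*

The theorem needs no assumption on girth or expansion, and the nonnegative fields are arbitrary.

## 4 CASE STUDY

We answer question (iii) with a family that can be analyzed in closed form. Fix a rational $\lambda\ge1$, a number $\gamma>0$ with $\gamma^2\lambda>1$, and $\vartheta>0$. Take the complete bipartite graph with sides $A$ and $A'$ of sizes $n$ and $\lambda n$. All couplings equal $\gamma/n$ and all fields equal $\vartheta/n$.

Let $(\alpha,\alpha')$ minimize $\Lambda(t)+\lambda\Lambda(t')-\gamma\lambda tt'$ on $[0,1]^2$. Both coordinates are positive. Put

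$$\bar\alpha=\frac{\alpha+\lambda\alpha'}{1+\lambda},\qquad s=\tanh\big(\vartheta(\alpha+\lambda\alpha')\big)\in(0,1).$$

**Theorem 4.** *As $n\to\infty$, the following hold.*

*(a) On the full graph, the error of BP tends to $(1-s)\bar\alpha$.*

*(b) For any weakenings whose Bethe free energy is convex on the Bethe box, the error tends to $s\bar\alpha$. This includes all spanning trees.*

*(c) If $\lambda=1$, the error of the best pruning tends to $0$.*

*(d) If $\lambda>1$, there is a $c>0$ such that, for large $n$, every BP fixed point of every weakening has error at least $c$.*

Parts (a)–(c) give a rigorous instance of the intermediate optimum that Leisenberger et al. call a channel. They attribute the benefit of pruning to restored convexity. In our setting, every accurate pruning is non-convex. This does not contradict their experiments, which use small graphs, fields of both signs and random initialization.

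Part (d) shows that the inexact nodes in Theorem 2 must sometimes make up a positive fraction of the graph. It also shows that the degree term in Theorem 3 cannot be dropped. The reason is a balance law: each edge contributes equally, to leading order, to $\sum_ib_i\operatorname{artanh}b_i$ on the two sides. The exact marginals violate this balance.

## 5 CONCLUSION

In unidirectional models, removing and weakening edges can cancel the error of BP exactly outside an independent set of the remaining graph, and no node pays for it. In dense regular graphs, removal alone cancels the average error asymptotically. An imbalance between degrees can prevent this.

These results describe what the best modification achieves. Their proofs use the exact distribution and do not provide a practical rule for choosing edges. We also do not know the best constant in Theorem 3, or what is possible with fields of both signs.

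## APPENDIX A – PROOFS

### PROOF OF LEMMA 1

Since $|f_J'|\le\tanh J<1$, the two equations define a contraction and have a unique solution. Consider the pair distribution

$$\pi(x,x')\propto\exp\big((g-u)x+(g'-u')x'+Jxx'\big).$$

By the first equation, $\sum_{x'}e^{(g'-u')x'\pm Jxx'}=Ce^{\pm ux}$ for a constant $C$. Hence $X$ has mean $\tanh g$, and symmetrically $X'$ has mean $\tanh g'$. The same formula gives

$$\mathbb E_\pi\big[Xe^{-2JXX'}\big]=\frac{\sinh(g-2u)}{\cosh g}.$$

Now (1) follows from the identity

$$xe^{-2Jxx'}=x\cosh2J-x'\sinh2J. \tag{8}$$

The distribution $\pi$ is the minimizer described in Sec. 2.3. By Fact 4, the derivative of $\Delta\mathcal F_B^{(i,j)}$ in $q_i=(1+y_i)/2$ is

$$2J-2g+\big(2(g-u)-2J\big)=-2u.$$

Its derivative in $y_i$ is therefore $-u$, which gives (2). □

### PROOF OF LEMMA 2

The map $T$ is monotone, and $|T(u)_{j\to i}|\le J_{ij}$. If $u\le T(u)$, then $u\le T^n(u)\le T^n(J)$ for all $n$. Thus

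$$u\le T(u)\quad\Longrightarrow\quad u\le\bar u. \tag{9}$$

In particular, $\bar u\ge0$.

(a) On nonnegative messages, $T$ is nondecreasing in $J$. So (9) gives monotonicity.

As a decreasing limit of continuous functions of $J$, each coordinate of $\bar u$ is upper semicontinuous. For lower semicontinuity, fix $0<t<1$ and let $u=t\bar u(J)$. At each positive coordinate, strict concavity of $f_{J_{ij}}$ on $[0,\infty)$ and $\theta\ge0$ give $u_{j\to i}<T(u)_{j\to i}$. This strict inequality persists for all $J'$ near $J$. At zero coordinates, $u_{j\to i}\le T(u)_{j\to i}$ holds for any nonnegative couplings. By (9), $\bar u(J')\ge t\bar u(J)$ for $J'$ near $J$. Now let $t\to1$.

(b) Put $u_{j\to i}=U_{J_{ij}}(g_i,g_j)$. By (2), the hypothesis says that $g_j\le\theta_j+\sum_lu_{l\to j}$ for all $j$. Therefore

$$u_{j\to i}=f_{J_{ij}}(g_j-u_{i\to j})\le T(u)_{j\to i}.$$

By (9), $u\le\bar u$. Hence $g_j\le\theta_j+\sum_l\bar u_{l\to j}=\operatorname{artanh}b_j$. □

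### PROOF OF LEMMA 3

The function $v\mapsto v-R/v$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. It changes sign under $v\mapsto R/v$. Hence

$$v_Sv_{K\setminus S}=R,\qquad v_K=R.$$

Association gives $R\ge\mathbb EV_S\,\mathbb EV_{K\setminus S}$. So at $v=\mathbb EV_S$, the function is at most the right side of (3). At $v=1$ it is at least the right side, because $\mathbb EV_S\le1$ and $\mathbb EV_{K\setminus S}\ge R$. Thus

$$\mathbb EV_S\le v_S\le1. \tag{10}$$

Partition $K$ into $S_1=S$, $S_2=S'$ and the possibly empty remainder $S_3$. Write $Y_l=V_{S_l}$ and $z_l=v_{S_l}$. Expanding the product and using (3) gives

$$\mathbb E\prod_{l=1}^3(1-Y_l)=1-R-\sum_l\Big(z_l-\frac R{z_l}\Big)=1-\sum_lz_l+R\Big(\sum_l\frac1{z_l}-1\Big).$$

We also have

$$\prod_{l=1}^3(1-z_l)=1-\sum_lz_l+z_1z_2z_3\Big(\sum_l\frac1{z_l}-1\Big).$$

The functions $1-Y_l$ are nonnegative and increasing. Applying association twice, and then (10), yields

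$$\mathbb E\prod_l(1-Y_l)\ge\prod_l(1-\mathbb EY_l)\ge\prod_l(1-z_l).$$

Since $\sum_l1/z_l-1>0$, it follows that $z_1z_2z_3\le R$. This says that $v_Sv_{S'}\le R/v_{S_3}=v_{S\cup S'}$. The last claim follows by induction. □

### PROOF OF LEMMA 4

(a) Substitute $y_i=\sqrt{z_i}$. The functions $-\sqrt{z_i}$ and $-\sqrt{z_iz_j}$ are convex. So is $\Lambda(\sqrt{z_i})-z_i^2/12$, by the power series. Hence $\mathcal F_M$ is strongly convex in $z$ and has a unique minimizer, which coincides with any interior stationary point. Strong convexity gives

$$\mathcal F_M(y)-\mathcal F_M(a)\ge\frac1{12}\sum_i(y_i^2-a_i^2)^2\ge\frac1{12}\sum_i(y_i-a_i)^4.$$

Jensen's inequality now gives (4).

Since $\mathcal F_M(|y|)\le\mathcal F_M(y)$, the vector $a$ is a minimizer on $[-1,1]^N$. It is interior to this cube because $\Lambda'(t)\to\infty$ as $t\to1$. Therefore it is stationary.

Let a weakening have free energy $\mathcal F_M'$ and minimizer $a'$. The function $\mathcal F'_M$ is submodular, and $\mathcal F_M'-\mathcal F_M$ is nondecreasing on $[0,1]^N$. Thus

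$$\mathcal F_M'(a\wedge a')+\mathcal F_M(a\vee a')\le\mathcal F_M'(a')+\mathcal F_M(a).$$

Uniqueness forces $a\vee a'=a$.

(b) Using the product distribution on each edge shows that $\mathcal F_B\le\mathcal F_M$.

Let $c_{ij}\in[0,1)$ be the correlation coefficient of the optimal pair distribution at $y$. Mutual information is nonnegative, and the covariance of the two spins is at most $c_{ij}$. Hence

$$\mathcal F_M(y)-\mathcal F_B(y)\le J_{\max}\sum_{\mathbf E}c_{ij}.$$

In the coordinates $q_i$, each node term has second derivative $1/\nu_i$, where $\nu_i=q_i(1-q_i)$. By Fact 4, the Hessian form of $\mathcal F_B$ at the vector $(\sqrt{\nu_i})_i$ equals

$$N+\sum_{\mathbf E}\frac{2c_{ij}^2-2c_{ij}}{1-c_{ij}^2}=N-\sum_{\mathbf E}\frac{2c_{ij}}{1+c_{ij}}\le N-\sum_{\mathbf E}c_{ij}.$$

If the Hessian is positive semidefinite, then $\sum c_{ij}\le N$, as required.

By Fact 3, this applies at $b$, and $\mathcal F_B(b)\le\mathcal F_B(a)\le\mathcal F_M(a)$. Together with (4), this proves (5). □

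### PROOF OF LEMMA 5

(a) We have $\psi(t)=\sum_{n\ge0}t^{2n}/(2n+1)$, so $\log\psi(e^x)$ is strictly convex in $x$. Therefore $\log\psi(re^x)-\log\psi(e^x)$ is strictly decreasing.

(b) For $\kappa=0$, remove all edges. Otherwise put $r_i=r_\kappa(a_i)$, $y_i=r_ia_i$ and

$$J'_{ij}=\frac{\kappa}{r_ir_j}J_{ij}.$$

Since $\psi$ is increasing, (6) gives $r_i^2\ge\kappa$. So $J'\le J$.

Stationarity of $a$ reads $\sum_jJ_{ij}a_j=a_i\psi(a_i)$. Hence

$$\sum_jJ'_{ij}y_j=\frac{\kappa a_i\psi(a_i)}{r_i}=y_i\psi(y_i),$$

and $y$ is stationary for $J'$.

On each connected component of the positive couplings, the stationarity equation makes $a$ either strictly positive or identically zero. In the first case, $y$ is the minimizer on that component by Lemma 4(a). In the second case $r_i=\sqrt\kappa$, so the couplings and the minimizer are unchanged.

(c) For $s=0$, take $\kappa=0$. Otherwise use continuity to choose $\kappa>0$ so that $r_\pm=r_\kappa(\mu_\pm)$ satisfy $r_-+r_+=2s$. By (a), $r_\kappa(t)$ is nondecreasing in $t$. By (6),

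$$\frac{r_+^2}{r_-^2}=\frac{\beta_+}{\beta_-}\cdot\frac{\psi(r_-\mu_-)}{\psi(r_+\mu_+)}\le\frac{\beta_+}{\beta_-}.$$

For $t\in[\mu_-,\mu_+]$, it follows that $|r_\kappa(t)-s|\le s\,\dfrac{r_+-r_-}{r_++r_-}\le\rho s$. □

### PROOF OF THEOREM 1

Fix $i$. Write $J_j=J_{ij}$, $L=\sum_{j\in\mathcal N(i)}J_jX_j$ and $R=e^{-2h_i}$. Let $\mathbb E^+$ denote expectation conditional on $X_i=+1$. Flipping $X_i$ from $+1$ to $-1$ multiplies the weight of a configuration by $e^{-2\theta_i-2L}$. Hence

$$R=\mathbb E^+\big[e^{-2\theta_i-2L}\big], \tag{11}$$

$$(1+R)\,\mathbb E\big[X_ie^{-2J_jX_iX_j}\big]=\mathbb E^+\big[e^{-2J_jX_j}-e^{-2\theta_i-2(L-J_jX_j)}\big]. \tag{12}$$

**A cluster representation.** Take the joint law of spins and open edges $\omega$ from Fact 2 for the model with node $i$ deleted, and reweight it by $e^L$. The spins then have the conditional law above, and we use $\mathbb E^+$ for this joint law as well.

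The same reweighting arises by adding an extra ghost edge of strength $J_j$ at each $j\in\mathcal N(i)$ and summing over the states of these edges. So the law of $\omega$ is a marginal of a random-cluster law, and it is associated.

Given $\omega$, the ghost cluster has spin $+1$. The other clusters have independent spins. Cluster $C$ takes the spin $\varepsilon$ with probability proportional to $e^{\varepsilon J(C)}$, where $J(C)=\sum_{j\in C\cap\mathcal N(i)}J_j$. Thus

$$\mathbb E^+\big[e^{-2t\varepsilon}\mid\omega\big]=\frac{\cosh(J(C)-2t)}{\cosh J(C)}. \tag{13}$$

This equals $1$ for $t=J(C)$. For a neighbor $j\in C$, it takes the same value $w_j\in(0,1]$ at $t=J_j$ and at $t=J(C)-J_j$.

**Reduction to Lemma 3.** Let $K=\mathcal N(i)\cup\{0\}$ and $V_0=e^{-2\theta_i}$. For a neighbor $j$, let $V_j=e^{-2J_j}$ if $j$ lies in the ghost cluster, and $V_j=1$ otherwise. These are decreasing functions of $\omega$. By (11) and (13), $R=\mathbb E^+V_K$.

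Now condition the right side of (12) on $\omega$.

- If $j$ is in the ghost cluster, the result is $V_j-V_{K\setminus j}$.
- Otherwise, the result is $w_j(1-V_{K\setminus j})\le1-V_{K\setminus j}=V_j-V_{K\setminus j}$.

Let $u_j=U_{J_j}(h_i,h_j)$. By (8) and (1), the left side of (12) equals

$$(1+R)\frac{\sinh(h_i-2u_j)}{\cosh h_i}=e^{-2u_j}-Re^{2u_j}.$$

We conclude that

$$e^{-2u_j}-Re^{2u_j}\le\mathbb E^+V_j-\mathbb E^+V_{K\setminus j}.$$

In the notation of Lemma 3, this means $e^{-2u_j}\le v_{\{j\}}$. The lemma also gives $e^{-2\theta_i}\le v_{\{0\}}$, and then

$$\exp\Big(-2\theta_i-2\sum_ju_j\Big)\le\prod_{j\in K}v_{\{j\}}\le R=e^{-2h_i}.$$

This is (7). □

### PROOF OF THEOREM 2

Consider the map that replaces each $k_i$ by the point of $[0,d_i]$ nearest to

$$k_i+m_i-b_i(J^k).$$

It is continuous by Lemma 2(a), so Brouwer's theorem gives a fixed point $k$. Write $b=b(J^k)$. At this fixed point,

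$$b_i<m_i\ \Rightarrow\ k_i=d_i,\qquad\qquad b_i>m_i\ \Rightarrow\ k_i=0. \tag{14}$$

We show that the first case never occurs. Let $y=m\vee b$, and let $\mathcal F_B^k$ be the Bethe free energy for $J^k$. By Lemma 1, $\partial\mathcal F^k_B/\partial y_i$ is nonincreasing in every coordinate other than $y_i$.

- If $b_i<m_i$, all edges at $i$ are intact and $y_i=m_i$. By Theorem 1, $\partial_i\mathcal F_B^k(y)\le\partial_i\mathcal F_B^k(m)=\partial_i\mathcal F_B(m)\le0$.
- If $b_i\ge m_i$, then $y_i=b_i$, and $\partial_i\mathcal F_B^k(y)\le\partial_i\mathcal F_B^k(b)=0$.

Lemma 2(b) gives $y\le b$, so $m\le b$. Lemma 2(a) gives $b\le b(J)$. This proves (a).

If $k_i>0$, then (14) forces $b_i=m_i$. If $i$ has no remaining edge, then $b_i=\tanh\theta_i\le m_i$ by Fact 1, so again $b_i=m_i$. Finally, every remaining edge was requested by an endpoint with a positive budget. □

### PROOF OF COROLLARY 1

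Since $J^k\le J'\le J$, the ordering follows from Lemma 2(a).

Rounding changes at most $N$ edges. The two mean-field free energies therefore satisfy $\mathcal F_M'\le\mathcal F_M^k\le\mathcal F_M'+NJ_{\max}$ on $[0,1]^N$. By (5),

$$\mathcal F_M^k(b(J'))\le\min\mathcal F_M^k+2NJ_{\max}.$$

By (4) and (5), the distance between the two estimates is at most $(24^{1/4}+12^{1/4})J_{\max}^{1/4}\le5J_{\max}^{1/4}$. □

### PROOF OF THEOREM 3

Let $a$ be the mean-field minimizer. We show that $m$ is close to $a$ times a slowly varying factor, and then reproduce that factor block by block. All $o(\cdot)$ terms refer to the given sequence.

**Step 1: a mixture of near-minimizers.** We construct a random vector $Y\in[-1,1]^N$ with

$$\mathbb EY=m,\qquad\mathbb E\mathcal F_M(Y)\le\mathcal F_M(a)+o(N). \tag{15}$$

Reveal the spins at independent uniformly random nodes, one at a time. If $S$ is the revealed set, the next step lowers $N^{-1}\sum_iH(X_i\mid X_S)$ by $N^{-2}\sum_{i,j}I(X_i;X_j\mid X_S)$ on average. The total decrease is at most $\log2<1$. So, with $\ell=\lceil NJ_{\max}^{1/3}\rceil$, some set $S$ with $|S|<\ell$ satisfies

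$$\sum_{i,j}I(X_i;X_j\mid X_S)\le N^2/\ell.$$

Pinsker's inequality gives $\sum_{i,j}\mathbb E\operatorname{Cov}(X_i,X_j\mid X_S)^2\le2N^2/\ell$.

Put $Y=\mathbb E[X\mid X_S]$. We have

$$\log\mathcal Z=H(X)+\sum_{\mathbf E}J_{ij}\mathbb E[X_iX_j]+\sum_i\theta_im_i,\qquad H(X)\le|S|+\sum_iH(X_i\mid X_S).$$

Also, $\sum_{\mathbf E}J_{ij}^2\le\beta_+J_{\max}N/2$. Bounding the covariance terms by Cauchy–Schwarz yields

$$\log\mathcal Z\le N\log2-\mathbb E\mathcal F_M(Y)+\big(1+\sqrt{\beta_+}\big)NJ_{\max}^{1/3}.$$

The Gibbs variational principle gives $\log\mathcal Z\ge N\log2-\mathcal F_M(a)$. This proves (15).

**Step 2: the slowly varying factor.** With $t_-=\max(-t,0)$,

$$\mathcal F_M(Y)-\mathcal F_M(|Y|)=2\sum_{\mathbf E}J_{ij}(Y_iY_j)_-+2\sum_i\theta_i(Y_i)_-.$$

By (15) and (4), both sums have expectation $o(N)$, and $\mathbb E\big\||Y|-a\big\|=o(1)$.

Let $\tau_i=-1$ if $Y_i<0$ and $\theta_i\le1$, and let $\tau_i=1$ otherwise. Put $D_i=|Y_i-\tau_ia_i|$. Then

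$$D_i\le\big||Y_i|-a_i\big|+2\theta_i(Y_i)_-,$$

so $\mathbb E\sum_iD_i=o(N)$. Moreover,

$$a_ia_j\mathbf 1\{\tau_i\ne\tau_j\}\le(Y_iY_j)_-+D_i+D_j,\qquad\theta_ia_i\mathbf 1\{\tau_i=-1\}\le\theta_i(Y_i)_-+D_i.$$

Set $s_i=\max(0,\mathbb E\tau_i)$. Take expectations, and use $m\ge0$ and $\beta_i\le\beta_+$. For some positive $\eta\to0$, each of the three sums

$$\sum_i|m_i-s_ia_i|,\qquad\sum_{\mathbf E}J_{ij}a_ia_j|s_i-s_j|,\qquad\sum_i\theta_ia_i(1-s_i) \tag{16}$$

is then at most $\eta^2N$.

**Step 3: blocks.** Cut the real line by a uniformly shifted grid of mesh $\eta$. Group the nodes into blocks according to the cell that contains $s_i$. An edge joins different blocks with probability at most $|s_i-s_j|/\eta$. Fix a shift for which these edges have $\sum J_{ij}a_ia_j\le\eta N$.

Call a block *high* if it contains a node with $s_i\ge1-\eta$, and *low* otherwise. By (16),

$$\sum_{i\text{ in low blocks}}\theta_ia_i\le\eta N. \tag{17}$$

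Let $\sigma_i=1$ on high blocks. On each low block, let $\sigma_i$ be constant and equal to one of that block's values of $s$. Then $|\sigma_i-s_i|\le2\eta$.

Define an auxiliary model by removing the edges between blocks and setting the fields on low blocks to zero. Let $\mathcal F^1_M$ be its mean-field free energy and $a^1$ its minimizer. We have $\mathcal F_M\le\mathcal F_M^1$ on $[0,1]^N$ and $\mathcal F_M^1(a)\le\mathcal F_M(a)+2\eta N$. So (4) gives $\|a^1-a\|=o(1)$.

To locate these minimizers, write

$$\mathcal F_M(y)=\sum_i\Big[\Lambda(y_i)-\tfrac12\beta_iy_i^2-\theta_iy_i\Big]+\tfrac12\sum_{\mathbf E}J_{ij}(y_i-y_j)^2.$$

The bracket has derivative $y_i(\psi(y_i)-\beta_i)-\theta_i$, which is negative on $(0,\mu_-)$. Replacing every $y_i\ge0$ by $\max(y_i,\mu_-)$ therefore increases neither sum. By uniqueness, $a_i\ge\mu_-$ for all $i$.

Low blocks of the auxiliary model have no fields, and their weighted degrees are at most $\beta_+$. The same argument with $\min(y_i,\mu_+)$ gives $a_i^1\le\mu_+$ on them.

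Put $\tilde a_i=\max(a^1_i,\mu_-)$. Then $\|\tilde a-a^1\|\le\|a-a^1\|=o(1)$. Together with (16), this gives $\|\sigma\tilde a-m\|=o(1)$, where the product is coordinatewise.

**Step 4: rescaling.** On each low block, choose $\kappa$ by Lemma 5(c) for that block's value of $\sigma$, and weaken the block by Lemma 5(b). Leave the high blocks unchanged. Denote the new couplings by $J^{(2)}$. With the auxiliary fields, they define a free energy $\mathcal F_M^2$ with minimizer $y$.

On high blocks, $y_i=a_i^1$. On low blocks, $y_i=r_\kappa(a_i^1)a_i^1$. The function $(\kappa,t)\mapsto r_\kappa(t)t$ is bounded and uniformly continuous on $[0,1]\times[0,\mu_+]$. So replacing $a^1$ by $\tilde a$ in these formulas changes $y$ by $o(1)$ in norm. Since $\tilde a_i\in[\mu_-,\mu_+]$ on low blocks, Lemma 5(c) gives

$$\|y-m\|\le\rho\|\sigma\tilde a\|+o(1)=\rho\|m\|+o(1). \tag{18}$$

**Step 5: whole edges and the original fields.** Keep each edge independently with probability $J^{(2)}_{ij}/J_{ij}$, and call the resulting pruning $J'$. For fixed $x\in\{\pm1\}^N$, Hoeffding's inequality shows that the bound

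$$\Big|\sum_{\mathbf E}\big(J'_{ij}-J^{(2)}_{ij}\big)x_ix_j\Big|\le\Big(N\sum_{\mathbf E}J_{ij}^2\Big)^{1/2}=o(N)$$

fails with probability at most $2e^{-2N}$. Since $2^{N+1}e^{-2N}<1$, some pruning satisfies it for every such $x$. By multilinearity it then holds on $[-1,1]^N$.

Let $\mathcal F'_M$ and $a'$ belong to this pruning with the *original* fields. Lemma 4(a) gives $a'\le a$. By (17), the restored fields contribute at most $\eta N$ in absolute value at $a'$. At $y\ge0$ they can only lower the free energy. Hence

$$\mathcal F_M^2(a')\le\mathcal F_M'(a')+o(N)\le\mathcal F_M'(y)+o(N)\le\mathcal F_M^2(y)+o(N).$$

By (4), $\|a'-y\|=o(1)$. By (5), $\|b(J')-a'\|=o(1)$. Combining these with (18) proves the bound.

If the weighted degrees converge uniformly to $\beta$, choose $\beta_-$ and $\beta_+$ arbitrarily close to $\max(1,\beta)$. □

### PROOF OF THEOREM 4

**The exact marginals.** Let $G(t,t')=\Lambda(t)+\lambda\Lambda(t')-\gamma\lambda tt'$. As in Lemma 4, it has a unique nonnegative minimizer $(\alpha,\alpha')$. This minimizer is not the origin, where the Hessian has determinant $\lambda-\gamma^2\lambda^2<0$. It satisfies

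$$\operatorname{artanh}\alpha=\gamma\lambda\alpha',\qquad\operatorname{artanh}\alpha'=\gamma\alpha, \tag{19}$$

so both coordinates are positive. The minimizers on $[-1,1]^2$ are thus exactly $\pm(\alpha,\alpha')$.

Without fields, Stirling's formula shows that the configurations with side averages $(t,t')$ have total weight $2^N\exp(-nG(t,t')+O(\log n))$. The averages therefore converge in law to $\pm(\alpha,\alpha')$, with equal probabilities by symmetry. The fields reweight this law by the bounded continuous factor $e^{\vartheta(t+\lambda t')}$. Hence $m_i\to s\alpha$ on $A$ and $m_i\to s\alpha'$ on $A'$.

(a) By uniqueness, the mean-field minimizer without fields is constant on each side, with values $\alpha$ and $\alpha'$. The fields change $\mathcal F_M$ by $O(1)$, and $NJ_{\max}=O(1)$. By (4) and (5), $b(J)$ is within $o(1)$ of this minimizer. So the error tends to $(1-s)\bar\alpha$.

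(b) Let $\mathcal F_B$, $\mathcal F_M$, $a$ and $b$ refer to the weakening. The function $\mathcal F_B(y)+\sum_i\theta_iy_i$ is even and convex, so it is minimal at $0$. Thus $\mathcal F_B(0)\le\mathcal F_B(a)+O(1)$. Lemma 4(b) gives

$$\mathcal F_M(0)\le\mathcal F_B(0)+O(1)\le\mathcal F_M(a)+O(1).$$

By (4) and (5), $\|b\|\to0$, and the error tends to $s\bar\alpha$.

On a tree, $\mathcal F_B(y)$ is the minimum of the convex Gibbs free energy over distributions with means $y$. It is therefore convex.

(c) This is Theorem 3 with $\beta_-=\beta_+=\gamma$.

(d) Take any fixed point $u$ of any weakening $J'$, with beliefs $y_i=\tanh g_i$. Every message is at most $\gamma/n$ in absolute value, so $|g_i|\le\gamma\lambda+\vartheta$. Uniformly over all these choices,

$$u_{j\to i}=f_{J'_{ij}}(g_j-u_{i\to j})=J'_{ij}y_j+O(n^{-2}).$$

Hence $g_i=\sum_jJ'_{ij}y_j+O(1/n)$. Put $\varphi(t)=t\operatorname{artanh}t$. Multiplying by $y_i$ and summing over either side gives $\sum_{\mathbf E}J'_{ij}y_iy_j+O(1)$. Therefore

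$$\sum_{i\in A}\varphi(y_i)-\sum_{i\in A'}\varphi(y_i)=O(1).$$

The function $\varphi$ is Lipschitz on $|t|\le\tanh(\gamma\lambda+\vartheta)$, an interval that contains all $y_i$ and $m_i$. So, for a constant $C$ independent of $n$, $J'$ and $u$,

$$|\varphi(s\alpha)-\lambda\varphi(s\alpha')|\le C\|y-m\|+o(1).$$

It remains to see that the left side is positive. By (19), $\varphi(\alpha)=\lambda\varphi(\alpha')$, so $\lambda>1$ implies $\alpha>\alpha'$. By Lemma 5(a), the ratio $\varphi(st)/\varphi(t)=s^2\psi(st)/\psi(t)$ is strictly decreasing in $t$. Hence $\varphi(s\alpha)<\lambda\varphi(s\alpha')$. □

## APPENDIX B – RESULTS FROM RELATED WORK

**Fact 1** (Griffiths' inequalities; Kelly and Sherman, 1968). *In a unidirectional model, products of spins have nonnegative expectations and nonnegative pairwise covariances. Their expectations are nondecreasing in all couplings and fields. In particular, $m_i\ge\tanh\theta_i$ and $m_i\ge\mathbb E[X_iX_j]\,m_j\ge m_j\tanh J_{ij}$.*

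**Fact 2** (Edwards–Sokal coupling and FKG inequality; see Grimmett, 2006, Chapters 1 and 3). *Represent the fields as edges to a ghost node with spin $+1$, allowing parallel edges. Put $p_e=1-e^{-2J_e}$. Give a spin configuration $x$ and an edge set $\omega$ the weight*

$$\prod_{e\notin\omega}(1-p_e)\prod_{e=(j,l)\in\omega}p_e\mathbf 1\{x_j=x_l\}.$$

*After normalization, the spins follow the Ising model, and $\omega$ follows the random-cluster law, which is associated. Given $\omega$, spins are constant on its connected components. They equal $+1$ on the ghost's component and are independent and uniform on the others.*

**Fact 3** (Koehler, 2019, Theorem 1.3 and Sec. 3). *In a unidirectional model, the BP fixed point reached from the all-plus initialization attains the global minimum of the Bethe free energy.*

**Fact 4** (Leisenberger et al., 2022, Lemma 4; Weller and Jebara, 2013). *Let $q_i=(1+y_i)/2$ and $\nu_i=q_i(1-q_i)$. Let $\pi$ be the optimal pair distribution of an edge with $J_{ij}\ge0$, and let $c$ be its correlation coefficient. Then $0\le c<1$, and*

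$$\frac{\partial\Delta\mathcal F_B^{(i,j)}}{\partial q_i}=2J_{ij}+\log\frac{(1-q_i)\,\pi(+1,-1)}{q_i\,\pi(-1,-1)},$$

$$\frac{\partial^2\Delta\mathcal F_B^{(i,j)}}{\partial q_i^2}=\frac{c^2}{\nu_i(1-c^2)},\qquad\frac{\partial^2\Delta\mathcal F_B^{(i,j)}}{\partial q_i\,\partial q_j}=-\frac{c}{\sqrt{\nu_i\nu_j}\,(1-c^2)}.$$
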